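# Optimal Random Variate Generation for Bounded Orthomonotone Densities in All Dimensions

Claude

*Autonomous unpublished manuscript*

A normalized density on $[0,1]^d$ is nonincreasing in each argument, takes the value $B$ at the origin, and is available as a black box. We determine the least worst-case expected number of evaluations needed for one exact random variate, up to absolute constant factors and for all $d$ and $B$. For fixed $d$ it is of order $(\log B/\log\log B)^d$, against order $\log^d B$ for Devroye's rejection algorithm. If both $d$ and $(\log B)/d$ tend to infinity, our formula is asymptotically exact. The generator combines a truncated dominating curve, a killed Metropolis walk and a Bernoulli factory.

Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics—*random number generation*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Bernoulli factory, lower bounds, multivariate densities, rejection method, unimodality

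## 1. INTRODUCTION

A density $f$ on $[0,\infty)^d$ is orthomonotone if $f(x)\ge f(x')$ whenever $x\le x'$ componentwise. For $B\ge1$, let $\mathcal F(d,B)$ be the class of orthomonotone densities that vanish off $[0,1]^d$ and have $f(0)=B$. Throughout,

$$L=\log B,\qquad D(t)=\sum_{i=0}^d\frac{t^i}{i!}.$$

Devroye [1997] used the inequality $f(x)\le\min(B,1/\prod x_i)$ to obtain a rejection algorithm for this class. It evaluates $f$ on average $D(L)$ times per variate. We ask how many evaluations are necessary.

A generator knows $d$ and $B$, has a source of uniform random variates, and computes exactly with real numbers. It evaluates $f$ at adaptively chosen points and returns a vector. It is exact if that vector has density $f$ for every $f$ in the class. Its cost is one plus the number of evaluations, the extra unit standing for $f(0)$. Define

$$N(d,B)=\inf_{\text{exact generators}}\ \sup_{f\in\mathcal F(d,B)}\mathrm E\{\text{cost}\}.$$

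We find $N(d,B)$ to within a factor that depends on neither $d$ nor $B$. Three examples show what this means.

(A) For fixed $d$ and $B\to\infty$, the cost $D(L)\sim L^d/d!$ drops to $(1+o(1))(L/(d\log L))^d$. At most a factor of two can be gained asymptotically beyond this.

(B) For $B=e^d$, the cost $D(L)\sim e^d/2$ drops to the order of $d^{0.108\ldots}(1.465\ldots)^d$. Both the base and the power of $d$ are optimal.

(C) If $d\to\infty$ and $L/d\to\infty$, our generator is optimal to within a factor $1+o(1)$.

The constants in our proofs are computable but large, and we report no experiments.

## 2. OTHER APPROACHES

The one-dimensional rejection algorithm is due to Devroye [1984]. Table methods, which spend a set-up to lower the cost of later variates, are discussed by Devroye [1997] and Hörmann et al. [2004].

Minimax results are available for some related tasks. Chewi et al. [2021] show that deterministic construction of a dominating curve with rejection constant two, for an unnormalized monotone distribution on $n$ ordered points, takes order $\log n$ evaluations. Achdou et al. [2019] treat adaptive rejection for Hölder densities. Those lower bounds concern rejection schemes, whereas ours hold for all generators.

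Random walks on monotone subsets of $\{0,1\}^d$ are studied by Ding and Mossel [2014], Fei and Ferreira Pinto [2025], and Chen and Peres [2026], with emphasis on sets of large measure. The idea of relating such a walk to the distance from monotonicity comes from the first two papers. Truncation of a killed Green function, which we use in Appendix B, is a standard device that also appears in the third.

Our way of extracting an exact variate from a Markov chain is a variant of the method of Lee et al. [2014]. That method rests on the artificial atom of Brockwell and Kadane [2005] and on Bernoulli factories [Keane and O'Brien 1994; Huber 2016]. The use of reversibility in an acceptance step goes back to Fill [1998]. The main new ingredients here are a stability inequality (Lemma 2), the resulting bound for a killed walk from an arbitrary starting point (Lemma 4), and the matching search bounds (Lemma 6).

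## 3. OVERVIEW OF THE RESULTS

The letters $c,C$ denote positive absolute constants, and $C_\epsilon$ depends on $\epsilon$ only. Their values may change from line to line. Let $G_k$ be a gamma $(k)$ random variable, and set

$$S(t)=\mathrm P\{G_{d+1}>t\}=e^{-t}D(t),\qquad t\ge0.$$

Define $R$, $H$ and $Q=Q(d,B)$ by

$$S(R)=\frac1B,\qquad H=R-L=\log D(R),\qquad Q=\frac1{S(H)}=\frac{D(R)}{D(H)}.$$

THEOREM 1. *For all $d\ge1$ and $B\ge1$,*

$$cQ\le N(d,B)\le CQ.$$

*The lower bound also holds for generators whose output is merely within total variation distance $1/2$ of $f$ for every $f\in\mathcal F(d,B)$.*

THEOREM 2. *Along any sequence of pairs $(d,B)$ with $L/d\to\infty$,*

$$\left(\tfrac12-o(1)\right)Q\le N(d,B)\le(1+o(1))Q.$$

*If also $d\to\infty$, then $N(d,B)\sim Q$.*

One always has $Q\le D(L)$. Table I, derived in Section 4.1, compares the two. In it, $r=3.146\ldots$ is the root greater than one of $r-\log r=2$.

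Table I. The Rejection Constant $D(L)$ and the Optimal Order $Q$

| Range | $D(L)$ | $Q$ |
|---|---|---|
| $L\le9d^{1/3}$ | $\asymp B$ | $\asymp B$ |
| $L=d\to\infty$ | $\sim e^d/2$ | $\asymp d^{1/(2(r-1)^2)}\,(r/(r-1))^d$ |
| $L/d\to\infty$ | $\sim L^d/d!$ | $\big((1+o(1))L/(d\log(L/d))\big)^d$ |
| $d$ fixed, $L\to\infty$ | $\sim L^d/d!$ | $\sim(L/(d\log L))^d$ |

The upper bounds come from a result that applies to an arbitrary dominating curve.

THEOREM 3. *Let $\bar f\ge0$ be a known function on $[0,\infty)^d$, and let $s>d$ and $0<\epsilon<1$. Assume that*

$$\kappa(s)=\int\min\left(\bar f(x),\frac{e^{-s}}{\prod x_i}\right)dx$$

*is finite, and that variates with density proportional to the integrand are available. Then there is a generator, exact for all orthomonotone densities $f\le\bar f$, whose expected cost is at most*

$$\frac{(1+\epsilon)\kappa(s)+C_\epsilon(1-d/s)^{-10}}{S(s)}.\tag{1}$$

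Section 4 collects the inequalities we need. Section 5 contains the algorithm and Section 6 the lower bounds. Section 7 treats orthounimodal densities. The three longer proofs are in the appendices.

## 4. BASIC INEQUALITIES

We write $|y|=\sum y_i$, and $\mathbf e_i$ for the $i$th unit vector. As in Devroye [1997], the substitution $x_i=e^{-y_i}$ turns $f$ into the density

$$g(y)=f(x)e^{-|y|},\qquad y\in\mathbb R^d.$$

Call a nonnegative integrable function $v$ on $\mathbb R^d$ *$i$-monotone* if $e^{y_i}v(y)$ is nondecreasing in $y_i$. Thus $g$ is $i$-monotone for every $i$, and

$$g(y+w)\ge e^{-|w|}g(y),\qquad w\ge0.\tag{2}$$

Integrating over $w$ shows that $g\le1$.

### 4.1 The Gamma Tail

LEMMA 1. *The hazard rate $\lambda=-S'/S$ is increasing and at most one. For $t\ge d$,*

$$1-\frac dt\le\lambda(t)\le1-\frac dt+\frac1{\sqrt d},\qquad \lambda'(t)\le\frac1d.$$

*Moreover, $\lambda(R)\le\sqrt{2L/d}+1/\sqrt d$, and $R\ge d+\sqrt{dL}$ if $L\ge9$.*

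PROOF. The first claim follows from $\lambda(t)=t^d/(d!D(t))$. Next, $\lambda(t)=1-\mu(t)/t$, where $\mu(t)$ is the mean of a Poisson $(t)$ variable conditioned to be at most $d$. As $\mu$ is increasing and at most $d$, we get $\lambda\ge1-d/t$ and $\lambda'\le d/t^2$. A Poisson $(d)$ variable has median $d$, so $S(d)\ge1/2$. Stirling's formula then gives $\lambda(d)\le1/\sqrt d$, and the upper bound on $\lambda$ follows by integration.

If $R\ge d$, then $L\ge\int_d^R(1-d/t)\,dt\ge(R-d)^2/(2R)$, whence $1-d/R\le\sqrt{2L/d}$. If $R<d$, then $\lambda(R)\le\lambda(d)$. Finally,

$$-\log S(d+x)\le\log2+\frac x{\sqrt d}+\frac{x^2}{2d},$$

which is at most $L$ when $x=\sqrt{dL}$ and $L\ge9$. $\square$

The function $BS(L+t)/S(t)$ decreases from $D(L)$ at $t=0$ to $Q$ at $t=H$. Hence $Q\le D(L)\le B$. Also,

$$\log(B/Q)=\int_H^R\lambda\le L\lambda(R)\le C\qquad\text{if }L\le9d^{1/3}.\tag{3}$$

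For $R\ge d$ we have $(R/d)^d\le D(R)\le(eR/d)^d$. Therefore

$$R\sim L,\qquad H\sim d\log(L/d),\qquad Q\sim(R/H)^d\qquad\text{if }L/d\to\infty,\tag{4}$$

where the last relation uses $\lambda(H)\to1$.

When $t/d$ stays in a compact subset of $(1,\infty)$, Lemma 1 gives $D(t)\asymp t^d/d!$, so that $S(t)\asymp d^{-1/2}(t/d)^de^{d-t}$. For $L=d$ this yields $R=rd-r\log d/(2(r-1))+O(1)$ and $Q\asymp(R/(R-d))^d$. These facts give Table I.

### 4.2 The Mass Below a Level

If $g$ is the density of $d$ independent exponential variables, then $\int\min(g,e^{-s})=S(s)$. We show that a nearly monotone density cannot have much less. For an integrable $u\ge0$, define

$$\delta_i(u)=\inf_{v\ i\text{-monotone}}\int(\sqrt u-\sqrt v)^2,\qquad\delta(u)=\frac1d\sum_{i=1}^d\delta_i(u).$$

LEMMA 2. *Let $0<\epsilon,\eta<1$ and $s\ge d/(1-\eta)$. If $u\ge0$ and $p=\int u<\infty$, then*

$$pS(s)\le(1+\epsilon)\int\min(u,pe^{-s})+C_\epsilon\eta^{-6}\delta(u).$$

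The proof is in Appendix A. The error involves the average of the $\delta_i$ and not their sum. This keeps factors of $d$ out of Theorem 1.

### 4.3 The Metropolis Step

On the set $\{g>0\}$, we use the following step. If $g(y)$ is stored, it needs one new evaluation.

```
(algorithm step)
with probability 1/2, let W be uniform on [0, 1/d]^d
  otherwise let W = V e_I, with V uniform [0, 1], I uniform on {1, ..., d}
let y' be y + W or y − W with equal probability
generate U uniform [0, 1]
if U g(y) ≤ g(y') then y ← y'
```

Its transition operator $\Pi$ is self-adjoint for $\langle\phi,\psi\rangle=\int\phi\psi g$. The associated Dirichlet form is

$$\mathcal E(\phi,\psi)=\langle\phi,(I-\Pi)\psi\rangle=\frac12\iint(\phi(y)-\phi(y'))(\psi(y)-\psi(y'))\,\Pi(y,dy')\,g(y)\,dy.$$

LEMMA 3. *For bounded measurable $\phi\ge0$, we have $\delta(\phi^2g)\le500\,\mathcal E(\phi,\phi)$.*

PROOF. Put

$$J_i=\int_0^1\!\!\int(\phi(y+w\mathbf e_i)-\phi(y))^2g(y)\,dy\,dw.$$

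By (2), $\mathcal E(\phi,\phi)\ge\sum_iJ_i/(4ed)$.

Fix $i$, and let $\psi(y)=\int_0^1\phi(y+w\mathbf e_i)\,dw$. By Jensen's inequality, $\int(\phi-\psi)^2g\le J_i$. The function $\psi$ is Lipschitz in $y_i$, with derivative $\psi'=\phi(y+\mathbf e_i)-\phi(y)$ almost everywhere. Split this difference at $y+w\mathbf e_i$, average over $w\in[0,1]$, and use (2). The result is $\int\psi'^2g\le(2+2e)J_i$.

Now define

$$\chi(y)=\int_0^\infty e^{-w/2}\big(|\psi'|\sqrt g\big)(y-w\mathbf e_i)\,dw,\qquad v=(\psi\sqrt g+\chi)^2.$$

By Minkowski's inequality, $\|\chi\|_2\le2\sqrt{(2+2e)J_i}$. Along a line in direction $i$, the function $F=e^{y_i}g$ is nondecreasing, and

$$e^{y_i/2}\sqrt v=\psi\sqrt F+\int_{-\infty}^{y_i}|\psi'|\sqrt F.$$

This is nondecreasing because $\psi\ge0$. So $v$ is $i$-monotone, and $\delta_i(\phi^2g)\le(1+2\sqrt{2+2e})^2J_i\le42J_i$. Average over $i$. $\square$

## 5. A GENERAL REJECTION ALGORITHM

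Fix $s>d$ and write $\tau=e^{-s}$. Rejection from the truncated curve of Theorem 3 gives a point with density proportional to $\min(g,\tau)$. From there we run a walk, which restores the missing mass approximately. A second rejection step removes the remaining error.

### 5.1 The Killed Walk

Let $K,n>0$ be parameters, and set $k(y)=\min(1,\tau/g(y))/K$.

```
(algorithm walk, started at y with g(y) > 0)
loop
  pick one action, with probabilities proportional to k(y), 1/n and 1:
    first action:  return "killed"
    second action: return "stopped at y"
    third action:  update y by algorithm step
```

Let $a(y)$ be the probability of being killed, and let $T(y)$ be the expected number of steps. For the analysis, let the three actions occur in continuous time at rates $k(y)$, $1/n$ and $1$. Then $T(y)$ is also the expected lifetime. The operator

$$\mathcal G=(I-\Pi+k+1/n)^{-1}$$

is self-adjoint and preserves nonnegativity, and

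$$a=\mathcal Gk,\qquad T=\mathcal G1,\qquad a+T/n=1.\tag{5}$$

By self-adjointness, a walk with initial density $q_0g$ has occupation density $(\mathcal Gq_0)g$.

LEMMA 4. *Let $g$ satisfy (2) and $\int g\le1$. Let $0<\epsilon<1$ and $n\le K/S(s)$. Then, at every $y$ with $g(y)>0$,*

$$T(y)\le(1+\epsilon)\frac{K}{S(s)}\,a(y)+T_0,\qquad T_0=\frac{C_\epsilon(1-d/s)^{-10}}{S(s)}.$$

The proof is in Appendix B. Now take $\epsilon\le1/8$, and choose

$$n=T_0/\epsilon,\qquad K=nS(s)/\epsilon,\qquad\beta=\epsilon(1-4\epsilon).$$

Lemma 4 and (5) give $1-a\le(1+\epsilon)a/\epsilon+\epsilon$. Hence

$$a(y)\ge\epsilon(1-3\epsilon)=\beta+\epsilon^2\qquad\text{whenever }g(y)>0.\tag{6}$$

### 5.2 The Algorithm

We need a coin with success probability $\beta/a(y)$. Independent walks from $y$ provide coins with success probability $1-a(y)$. Huber [2016, Theorem 1] proves the following. Given $A>1$ and $0<\zeta<1$, and a coin of unknown probability $p\le(1-\zeta)/A$, one can simulate a coin of probability $Ap$ with at most $9.5A/\zeta$ flips on average. By (6), this applies with $p=1-a(y)$, $A=1/(1-\beta)$ and $\zeta=\epsilon^2$.

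As in Lee et al. [2014, Algorithm 6], we proceed in rounds. With probability $\beta$, declare success. Otherwise flip the coin of probability $(1-a)/(1-\beta)$, and declare failure if it fails. A round is decisive with probability $a$, so success has probability $\beta/a$. The expected number of walks is at most $C_\epsilon$. Since $T\le n$, Wald's identity bounds the expected number of evaluations by $C_\epsilon n$.

Let $\hat g(y)=\min(\bar f(x)e^{-|y|},\tau)$. Its integral is $\kappa=\kappa(s)$.

```
(algorithm walk-rejection)
repeat
  generate Y with density ĝ/κ, and U uniform [0, 1]
  if U ĝ(Y) < min(g(Y), τ) then
    run algorithm walk from Y
    if it stops at a point Y', flip a coin of probability β/a(Y')
until a coin has succeeded
return X = (exp(−Y'_1), ..., exp(−Y'_d))
```

PROOF OF THEOREM 3. Consider one iteration. The starting point of the walk has subprobability density $\min(g,\tau)/\kappa=(K/\kappa)kg$. The stopping point therefore has subprobability density

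$$\frac K{\kappa n}(\mathcal Gk)g=\frac K{\kappa n}\,ag.$$

The coin turns this into $\beta Kg/(\kappa n)$. So the algorithm is exact, and its expected number of iterations is

$$\frac{\kappa n}{\beta K}=\frac{\kappa}{(1-4\epsilon)S(s)}.$$

Each iteration evaluates $g(Y)$. Its walk takes $(K/\kappa)\langle k,\mathcal G1\rangle=(K/\kappa)\langle a,1\rangle\le K/\kappa$ steps on average. The coin is needed with probability at most $K/(\kappa n)$. An iteration thus uses at most $1+C_\epsilon K/\kappa$ evaluations on average. By Wald's identity, the expected cost is at most

$$1+\frac{\kappa}{(1-4\epsilon)S(s)}+C_\epsilon n.$$

Replacing $\epsilon$ by $\epsilon/8$ gives (1). $\square$

### 5.3 Densities on the Unit Cube

We prove the upper bounds in Theorems 1 and 2. Take $\bar f=B$ on $[0,1]^d$ and $\bar f=0$ elsewhere. Then $\hat g=\min(Be^{-|y|},e^{-s})$ on $y\ge0$, and

$$\kappa(s)=e^{-s}D(L+s)=BS(L+s).$$

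In particular, $\kappa(H)=1$. For $d<s\le H$,

$$\frac{\kappa(s)}{S(s)}=Q\exp\int_s^H\big(\lambda(L+t)-\lambda(t)\big)\,dt,\qquad\frac1{S(s)}\le Qe^{-(1-d/s)(H-s)}.\tag{7}$$

Three cases cover all $d$ and $B$.

(A) Let $L\le9d^{1/3}$. Rejection from the uniform density costs $1+B$, which is at most $CQ$ by (3).

(B) Let $9d^{1/3}\le L\le d/4$. Put $\omega=\sqrt{L/d}\le1/2$ and $s=H-\omega^{-2}$. By Lemma 1, $H\ge d+\omega d/2$. Since $\omega^3d\ge27$, we have $s\ge d+\omega d/4$, and so $1-d/s\ge\omega/5$. The integral in (7) is at most $\omega^{-2}L/d=1$. With $\epsilon=1/2$, the bound (1) is at most

$$CQ\left(1+\omega^{-10}e^{-1/(5\omega)}\right)\le CQ.$$

(C) Let $L\ge\max(9,d/4)$. Put $x=\max(1/2,3/\sqrt d)\in[1/2,3]$. By Lemma 1, $R\ge(1+x)d$. Also, $D(R)\ge(eR/d)^d/(e\sqrt d)$ and $\log(e\sqrt d)\le\sqrt d\le xd/3$. Hence

$$H\ge d\left(1+\log(1+x)-x/3\right)\ge6d/5.$$

With $s=H$ and $\epsilon=1/2$, the bound (1) is at most $CQ$.

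For Theorem 2, let $L/d\to\infty$, so that $H/d\to\infty$ by (4). Take $s=H-\sqrt{H/d}$. The integral in (7) is at most $(H-s)d/s=o(1)$, and $1/S(s)=o(Q)$. Thus (1) is $(1+\epsilon+o(1))Q$ for every fixed $\epsilon$. $\square$

Here $\hat g$ is proportional to a platymorphous density, which can be sampled in expected time $O(d)$ [Devroye 1997, Section 4.5]. After a set-up that depends only on $d$ and $B$, the generator therefore uses $O(dQ)$ operations on average besides the evaluations of $f$.

### 5.4 Densities With Bounded Moments

Fix $d$ and $\alpha>0$. Suppose that $f$ is orthomonotone on $[0,\infty)^d$, that $f(0)=B$, and that $\mathrm EX_i^\alpha\le1$ for all $i$. Devroye [1997, Section 5.4] shows that one may take

$$\bar f(x)=\min\left(B,\frac{\alpha+1}{\max_ix_i^\alpha\,\prod_ix_i}\right).$$

By scaling, plain rejection has expected cost of order $B^{\alpha/(\alpha+d)}$.

The level sets of $\bar f(x)e^{-|y|}$ are simplices in $y$. For $s=o(L)$, this gives

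$$\kappa(s)=\frac1{d!}\int_0^{e^{-s}}\left(L+\log\frac1t+\frac d\alpha\log\frac{\alpha+1}t\right)^ddt\sim e^{-s}D(L+s).$$

With the last choice of $s$ in Section 5.3, the expected cost is at most $(1+o(1))(L/(d\log L))^d$ as $B\to\infty$. The class contains $\mathcal F(d,B)$, so by Theorem 2 this is again asymptotically optimal to within a factor of two.

## 6. LOWER BOUNDS

We use a random input, in the manner of Yao [1977]. A uniform density on a random rectangle is hidden behind a fixed function of small mass. In the $y$ coordinates, only a translate of a simplex

$$\Delta_t=\{y\in\mathbb R^d:y\ge0,\ |y|\le t\}$$

remains visible.

### 6.1 Reduction to a Search Problem

Given $\ell,h>0$ and a random vector $Z\in\Delta_\ell$, put $\sigma_0=1$ and

$$\sigma_j=\inf_{y^1,\ldots,y^j\in\mathbb R^d}\mathrm P\{y^i\notin Z+\Delta_h\text{ for all }i\le j\}.$$

LEMMA 5. *Let $1/B<\epsilon<1$, $\ell=L-\log(1/\epsilon)$ and $h=H+\log(1/\epsilon)$. Suppose that a generator has total variation error at most $\zeta$ on $\mathcal F(d,B)$. Then, for any random $Z\in\Delta_\ell$, its worst-case expected cost is at least*

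$$\sum_{j\ge0}(\sigma_j-\epsilon-\zeta)_+.$$

PROOF. Let $g_*(y)=\epsilon\min(Be^{-|y|},e^{-H})$ for $y\ge0$. Its integral is $\epsilon\kappa(H)=\epsilon$. For $z\in\Delta_\ell$, define

$$g_z(y)=\max\left(g_*(y),\,c_ze^{-|y-z|}I_{\{y\ge z\}}\right),$$

where $c_z\in(0,1]$ is chosen to make $g_z$ a density. The corresponding functions $f_*$ and $f_z$ on $(0,1]^d$ are nonincreasing and at most $\epsilon B$. Give them the value $B$ at the origin and $\epsilon B$ on the rest of $[0,1]^d\setminus(0,1]^d$. Then $f_z\in\mathcal F(d,B)$.

Since $e^{|z|}\le\epsilon B$, the inequality $g_z(y)>g_*(y)$ forces $y\ge z$ and $e^{-|y-z|}>\epsilon e^{-H}$. So $g_z=g_*$ off $z+\Delta_h$, and $g_z$ has mass at most $\epsilon$ off this set.

Run the generator on $f_*$ and on $f_Z$ with the same random numbers, independent of $Z$. List the points evaluated in the first run, followed by the output if there is one. This list is independent of $Z$. Points outside $(0,1]^d$ count as missing $Z+\Delta_h$.

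With probability at least $\sigma_j$, none of the first $j$ entries lies in $Z+\Delta_h$. If in addition the second run costs at most $j$, then the two runs coincide and the output misses $Z+\Delta_h$. Hence, for the second run,

$$\sigma_j\le\mathrm P\{\text{cost}>j\}+\epsilon+\zeta.$$

Sum over $j$. $\square$

### 6.2 Hiding a Simplex

LEMMA 6. *Let $\ell,h>0$ and $\theta=h/(\ell+h)$.*

(a) *There is a random $Z\in\Delta_\ell$ such that $\mathrm P\{y\in Z+\Delta_h\}\le C\theta^d$ for all $y$.*

(b) *If $d\to\infty$ and $\theta\to0$, then $Z\in\Delta_\ell$ can be chosen so that $\liminf\sigma_{\lfloor x\theta^{-d}\rfloor}\ge e^{-x}$ for all $x>0$.*

The proof is in Appendix C. With $\ell$ and $h$ as in Lemma 5, we have $\theta=h/R$.

PROOF OF THE LOWER BOUND IN THEOREM 1. If $B\le4$, then $Q\le4$, and the cost is at least one. Otherwise take $\epsilon=1/4$ and $\zeta=1/2$. Lemma 6(a) gives $\sigma_j\ge1-Cj\theta^d$, so the sum in Lemma 5 is at least $c\theta^{-d}$. Since $D'\le D$, we have $D(h)\le4D(H)$, and therefore

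$$\theta^{-d}=(R/h)^d\ge D(R)/D(h)\ge Q/4.\qquad\square$$

PROOF OF THE LOWER BOUNDS IN THEOREM 2. Fix $\epsilon$, and take $\zeta=0$. By (4), $\theta\to0$ and $\theta^{-d}\sim Q$. Passing to subsequences, we may assume that $d$ is constant or tends to infinity.

If $d$ is constant, let $Z$ be uniform on $\Delta_\ell$. Then $\sigma_j\ge1-j(h/\ell)^d$, and $(h/\ell)^d\sim\theta^d$. Lemma 5 gives $\liminf N/Q\ge(1-\epsilon)^2/2$.

If $d\to\infty$, Lemmas 5 and 6(b) and Fatou's lemma give

$$\liminf N/Q\ge\int_0^\infty(e^{-x}-\epsilon)_+\,dx.$$

In both cases, let $\epsilon\downarrow0$. $\square$

## 7. ORTHOUNIMODAL DENSITIES

A density is orthounimodal with mode at the origin if, on each closed quadrant, it is nonincreasing in the absolute value of every coordinate. The masses of the quadrants need not be known.

THEOREM 4. *Let $B>4$, and define $R'$ by $S(R')=2^{-d}/B$. Put $H'=R'-L$ and $Q'=1/S(H')$. For the orthounimodal densities on $[-1,1]^d$ with mode at the origin and $f(0)=B$, the least worst-case expected cost of an exact generator lies between $cQ'$ and $CQ'$.*

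PROOF. In each iteration of algorithm walk-rejection, pick a quadrant uniformly at random, reflect it onto $[0,1]^d$, and keep all walks inside it. Lemma 4 requires only that the mass be at most one, so (6) holds in every quadrant. The proof of Theorem 3 applies with $\kappa(s)=2^dBS(L+s)$.

We have $R'\ge d$ and $e^{H'}=2^dD(R')\ge2^dD(d)$. The last quantity is $4$ for $d=1$ and is at least $2^{d-1}e^d$ in general. Thus $H'\ge4d/3$. Taking $s=H'$ gives $\kappa(s)=1$ and proves the upper bound.

For the lower bound, repeat the proof of Lemma 5 with $\epsilon=1/4$ and with $H'$ in place of $H$. Put a copy of $g_*$ in every quadrant, for a total mass of $1/4$, and hide the rectangle in a uniformly chosen quadrant. Let $h=H'+\log4$. By Lemma 6(a), a given point lies in the visible simplex with probability at most $C2^{-d}(h/R')^d$. Finally,

$$2^d(R'/h)^d\ge\frac{2^dD(R')}{4D(H')}=\frac{Q'}4.\qquad\square$$

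## SUMMARY AND FUTURE WORK

For normalized orthomonotone densities on the unit cube, $Q(d,B)$ is the optimal worst-case expected cost of one exact variate up to absolute constants. Allowing a total variation error of $1/2$ does not change this order. When $d$ and $(\log B)/d$ both grow, the leading constant is one.

For fixed $d$, we have only confined the limit points of $N/Q$ to $[1/2,1]$. We have also not found the leading constant when $\log B=O(d)$. Unnormalized densities and the generation of many variates from one density are not treated here.

## APPENDIX A. Proof of Lemma 2

By homogeneity, assume that $p=1$. Put $\tau=e^{-s}$. We integrate out one coordinate at a time, and truncate the test function so that the errors form a summable series.

*Two elementary facts.* Say that $\Phi:[0,\infty)\to[0,\infty)$ is $\rho$-admissible if it is nondecreasing, $\Phi(0)=0$, and $\Phi(t)/t$ is nonincreasing and at most $\rho$. Write $[u]_\Phi=(\int\Phi(u))^{1/2}$. The function $x\mapsto\sqrt{\Phi(x^2)}$ is nondecreasing, subadditive and at most $\sqrt\rho\,x$. By Minkowski's inequality,

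$$\big|[u]_\Phi-[v]_\Phi\big|\le\sqrt\rho\,\|\sqrt u-\sqrt v\|_2.\tag{8}$$

The function $\Phi^*(t)=\int_0^t\Phi(x)\,dx/x$ is also $\rho$-admissible. Let $v$ be a $1$-monotone function on the real line, and let $F(y)=\int_y^\infty v$. Then $v\le F$, and so

$$\int\Phi(v)\ge\int v\,\frac{\Phi(F)}F=\Phi^*\left(\int v\right).\tag{9}$$

*Integrating out the coordinates.* Given $\rho_1,\ldots,\rho_d\in(0,1]$, define

$$\Phi_0(t)=\min(t,\tau),\qquad\Psi_i(t)=\min(\Phi_{i-1}(t),\rho_it),\qquad\Phi_i=\Psi_i^*.$$

Both $\Psi_i$ and $\Phi_i$ are $\rho_i$-admissible. Let $u_i$ be the integral of $u$ over its first $i$ coordinates, so that $u_0=u$ and $u_d=1$. Define $v_i$ in the same way.

If $v$ is $i$-monotone, then (9) applies to $v_{i-1}$ on almost every line in direction $i$. It gives $[v_{i-1}]_{\Psi_i}\ge[v_i]_{\Phi_i}$. By the Cauchy–Schwarz inequality, integrating out coordinates does not increase $\|\sqrt u-\sqrt v\|_2$. Use (8) twice and take the infimum over $v$:

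$$[u_{i-1}]_{\Phi_{i-1}}\ge[u_{i-1}]_{\Psi_i}\ge[u_i]_{\Phi_i}-2\sqrt{\rho_i\delta_i(u)}.$$

Sum over $i$, and average over all orderings of the coordinates. By Jensen's inequality,

$$\sqrt{\Phi_d(1)}\le\left(\int\min(u,\tau)\right)^{1/2}+2\sqrt{\delta(u)}\sum_{i=1}^d\sqrt{\rho_i}.\tag{10}$$

*The choice of the $\rho_i$.* Let $\xi=1+\eta/4$ and $i_0=\lceil A\eta^{-3}\rceil$, where $A\ge1$ will depend on $\epsilon$ only. Put $\rho_i=1$ for $i\le i_0$, and $\rho_i=\mathrm P\{G_i>\xi i\}$ for $i>i_0$. In the latter range, Chernoff's bound gives $\rho_i\le e^{-i\eta^2/48}$. Hence

$$\sum_i\sqrt{\rho_i}\le CA\eta^{-3}.\tag{11}$$

It remains to compare $\Phi_d(1)$ with $S(s)$. For real $x$, let

$$V_i(x)=\frac{\Phi_i(\tau e^x)}{\tau e^x},\qquad S_i(x)=\mathrm P\{G_{i+1}>x\}.$$

Then $V_0=S_0$ and $\Phi_d(1)=V_d(s)$. Moreover,

$$V_i(x)=\mathrm E\min(V_{i-1}(x-G_1),\rho_i),\qquad S_i(x)=\mathrm E\,S_{i-1}(x-G_1).$$

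By induction, $V_i\le S_i$. Also,

$$S_{i-1}-\min(V_{i-1},\rho_i)\le(S_{i-1}-V_{i-1})+(S_{i-1}-\rho_i)_+.$$

The last term vanishes for $i\le i_0$. For $i>i_0$, its value at $x$ is at most $I_{\{x<\xi i\}}$. Iterating, we obtain

$$S(s)-\Phi_d(1)\le\sum_{i_0<i\le d}\mathrm P\{G_{d-i+1}>s-\xi i\}.\tag{12}$$

*The terms of (12).* Put $\gamma=d/s\le1-\eta$ and $x=\xi i$. As $\xi\gamma\le1$, we have $x/s\le i/d\le1$. For $0\le j\le d-i$, the binomial theorem gives

$$\binom{i+j}i\left(\frac id\right)^i\left(1-\frac xs\right)^j\le\left(1+\frac id-\frac xs\right)^{i+j}\le e^{i-\gamma x}.$$

Together with $i!\le e\sqrt i\,(i/e)^i$, this shows that

$$\frac{(s-x)^j}{j!}\le e\sqrt i\,\gamma^ie^{-\gamma x}\frac{s^{i+j}}{(i+j)!}.$$

Multiply by $e^{x-s}$ and sum over $j$. Using $\log\gamma\le-(1-\gamma)-(1-\gamma)^2/2$, we find

$$\mathrm P\{G_{d-i+1}>s-x\}\le e\sqrt i\left(\gamma e^{\xi(1-\gamma)}\right)^iS(s)\le e\sqrt i\,e^{-i\eta^2/4}S(s).$$

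The sum in (12) is therefore at most $C\eta^{-3}e^{-A/(8\eta)}S(s)$. If $A$ is large enough in terms of $\epsilon$, this is at most $\epsilon S(s)/4$ for all $\eta\in(0,1)$. Thus $\Phi_d(1)\ge(1-\epsilon/4)S(s)$.

Finally, square (10), and apply (11) and the inequality $(x+y)^2\le(1+\epsilon/4)x^2+(1+4/\epsilon)y^2$. $\square$

## APPENDIX B. Proof of Lemma 4

Put $\eta=(1-d/s)/2$ and $s_*=d/(1-\eta)$. Then $s-s_*\ge\eta s$. By Lemma 1,

$$S(s)/S(t)\le e^{-\eta(s-t)},\qquad s_*\le t\le s.\tag{13}$$

*A diffuse start.* First let the starting point have density $q_0g$, where $q_0\le M=e\,d^d/\tau$. Note that $\log M\le3s^2$. Let $q=\mathcal Gq_0$, so that $q\le nM$. The expected lifetime and the killing probability are

$$\bar T=\int qg,\qquad\bar a=\frac1K\int q\min(g,\tau).$$

We claim that

$$\bar T\le\frac{(1+\epsilon)K\bar a+C_\epsilon\eta^{-10}}{S(s)}.\tag{14}$$

If $\bar T<n/2$, then (5) gives $\bar a>1/2$, and so $\bar T<n\bar a\le K\bar a/S(s)$. We may therefore assume that $\bar T\ge n/2$.

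Let $\epsilon'=\epsilon/10$, and define

$$t_j=\epsilon'\bar T(1+\epsilon')^j,\qquad w_j=t_{j+1}-t_j,\qquad\phi_j=\min\left(1,\frac{(q-t_j)_+}{w_j}\right).$$

All sums below run over the $j\ge0$ with $t_j<nM$. There are at most $C_\epsilon s^2$ such indices. Pointwise,

$$\sum_jw_j\phi_j^2\ge\frac q{1+\epsilon'}-\epsilon'\bar T,\qquad\sum_jw_jI_{\{q>t_j\}}\le(1+\epsilon')q.\tag{15}$$

The function $\phi_j$ is a nondecreasing, $(1/w_j)$-Lipschitz function of $q$. Also, $(I-\Pi)q\le q_0$. Hence

$$w_j\,\mathcal E(\phi_j,\phi_j)\le\mathcal E(\phi_j,q)\le\langle\phi_j,q_0\rangle\le1.$$

By Lemma 3, $w_j\delta(\phi_j^2g)\le500$.

Put $p_j=\int\phi_j^2g$ and $b_j=\min(1,\bar T/t_j)$. Markov's inequality and $\int g\le1$ give $p_j\le b_j$. Let $s_j=\max(s_*,s+\log b_j)$. Then $s_*\le s_j\le s$ and $p_je^{-s_j}\le\tau$. Apply Lemma 2 to $\phi_j^2g$, with $s_j$ and $\epsilon'$:

$$w_jp_j\le\frac{1+\epsilon'}{S(s)}\,w_j\int_{q>t_j}\min(g,\tau)+\frac{C_\epsilon\eta^{-6}}{S(s_j)}.$$

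Summing over $j$ and using (15), we get

$$(1-2\epsilon')\bar T\le\frac{(1+\epsilon')^2K\bar a}{S(s)}+C_\epsilon\eta^{-6}\sum_j\frac1{S(s_j)}.$$

By (13),

$$\sum_j\frac{S(s)}{S(s_j)}\le\sum_jb_j^\eta+C_\epsilon s^2e^{-\eta^2s}\le\frac{C_\epsilon}\eta+\frac{C_\epsilon}{\eta^4}.$$

This proves (14).

*An arbitrary start.* Call a step marked if all of the following hold:

- it starts at a point $y'$ with $g(y')>\tau$;
- it proposes $y'+W$, with $W$ drawn from $[0,1/d]^d$;
- its uniform variate satisfies $U\le1/e$.

By (2), a marked step is always accepted. Marked steps occur at rate $1/(4e)$ while the walk is in $\{g>\tau\}$.

Consider the walk from $y$ until its first marked step or its end, whichever comes first. Let $a_1$ be the probability that it is killed in this phase. The expected time spent in $\{g>\tau\}$ during the phase is at most $4e$. On $\{g\le\tau\}$ the killing rate is $1/K$, so the expected time spent there is at most $Ka_1$.

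After a marked step from $y'$, the position is uniform on $y'+[0,1/d]^d$. On this cube $g\ge\tau/e$, so (14) applies to the rest of the walk. By the strong Markov property,

$$T(y)\le4e+Ka_1+\frac{(1+\epsilon)K(a(y)-a_1)+C_\epsilon\eta^{-10}}{S(s)}.$$

Since $S(s)\le1$, the lemma follows. $\square$

## APPENDIX C. Proof of Lemma 6

We use three classical results.

(i) *The Kolmogorov–Rogozin inequality* [Rogozin 1961]. Let $\mathcal Q_w(X)=\sup_x\mathrm P\{x\le X\le x+w\}$. For independent $X_i$,

$$\mathcal Q_w\left(\sum X_i\right)\le C\left(\sum(1-\mathcal Q_w(X_i))\right)^{-1/2}.$$

(ii) *The local limit theorem* [Feller 1971, Section XV.5]. For i.i.d. variables with a bounded density and variance $v<\infty$, the density of the sum of $j$ of them is at most $(1+o(1))/\sqrt{2\pi jv}$ as $j\to\infty$.

(iii) *Harris's inequality* [Harris 1960]. For increasing events in independent real random variables, the probability of the intersection is at least the product of the probabilities.

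*The construction.* Put $m=d+1$ and $p=1-\theta$. The problem is scale invariant, so we may take $h=pm$ and $\ell=ph/\theta$.

On $[0,\infty)$, take the measure with a unit atom at zero and density $e^z$ elsewhere. This choice is suggested by the self-decomposability of the exponential law [Gaver and Lewis 1980]. Let $\nu$ be its $m$-fold product. For $y\in[0,\infty)^m$, we have $\nu\{z:z\le y\}=e^{|y|}$. Under the normalized restriction of $\nu$ to this set, the differences $y_i-z_i$ are distributed as

$$X_i=\min(y_i,E_i),$$

where the $E_i$ are independent standard exponential variables. Note that $\mathrm EX_i=1-e^{-y_i}$ and $\mathrm EX_i^2\le2\,\mathrm EX_i$.

Let $0<w<\ell$. Draw $z$ from the normalized restriction of $\nu$ to $\{\ell-w\le|z|\le\ell\}$, and let $Z$ consist of its first $d$ coordinates.

Given $y\in\mathbb R^d$ and $t>0$, append a coordinate to $y$ to make its sum $\ell+t$. If the original $y$ lies in $Z+\Delta_t$, then the extended vector satisfies $z\le y$ and $t\le|y-z|\le t+w$. The set of such $z$ has $\nu$-measure at most $e^{\ell+t}\Lambda(t)$, where

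$$\Lambda(t)=\sup_{y\in[0,\infty)^m}\mathrm P\left\{t\le\sum X_i\le t+w\right\}.$$

For the normalizing constant, let $M$ be binomial $(m,p)$, and put

$$\Xi=\mathrm E\left\{\frac Mh\cdot\frac{e^{-h}h^M}{M!}\left(1-\frac w\ell\right)^M\right\}.$$

Sorting by the number $j$ of nonzero coordinates, and using $\ell=ph/\theta$, we get

$$\nu\{\ell-w\le|z|\le\ell\}\ge we^{\ell-w}\sum_{j=1}^m\binom mj\frac{\ell^{j-1}}{(j-1)!}\left(1-\frac w\ell\right)^j=\frac wp\,e^{\ell+h-w}\theta^{-d}\,\Xi.$$

Therefore, for all $y\in\mathbb R^d$,

$$\mathrm P\{y\in Z+\Delta_t\}\le\theta^de^{t-h}\,\frac{pe^w\Lambda(t)}{w\,\Xi}.\tag{16}$$

*Proof of (a).* Suppose first that $pm<16$. If $p\le1/2$, then $\theta^{-d}\le4^{16}$, and any $Z$ will do. If $p>1/2$, then $d<32$, and a uniform vector on $\Delta_\ell$ gives the bound $(h/\ell)^d\le2^{32}\theta^d$.

Now let $h=pm\ge16$, and use (16) with $t=h$ and $w=p/4$. With probability at least $3/4$, $M$ is within $2\sqrt h\le h/2$ of $h$. On this event, Stirling's formula gives $e^{-h}h^M/M!\ge c/\sqrt h$. Since $w/\ell\le1/(4h)$, it follows that $\Xi\ge c/\sqrt h$.

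It remains to show that $\Lambda(h)\le C/\sqrt h$. Put $u_i=\min(y_i,1)$. If $u_i\ge p/2$, an interval of length $w$ misses $[0,u_i/4]$ or $[u_i,\infty)$. Each of these sets contains $X_i$ with probability at least $u_i/5$. So $1-\mathcal Q_w(X_i)\ge u_i/5$.

If the $u_i$ that are at least $p/2$ have sum at least $h/4$, then (i) gives the bound. Otherwise, $\sum X_i$ has mean at most $3h/4$ and variance at most $3h/2$. Chebyshev's inequality then gives $\mathrm P\{\sum X_i\ge h\}\le24/h$. This proves (a).

*Proof of (b): one point.* Now $m\to\infty$ and $p\to1$. Fix $w>0$. The variance of $M$ is $o(m)$, and $mw/\ell\to0$. By Stirling's formula,

$$\Xi\ge\frac{1-o(1)}{\sqrt{2\pi m}}.$$

To bound $\Lambda(t)$ for $t\ge h-\sqrt m$, fix $A>3$. If more than $m/A$ of the $y_i$ are below $A$, then $\mathrm E\sum X_i\le m(1-e^{-A}/A)$. By Chebyshev's inequality, $\mathrm P\{\sum X_i\ge t\}=O(1/m)$.

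Otherwise, except with probability $O(1/m)$, at least $(1-3/A)m$ indices satisfy $E_i<A\le y_i$. Condition on the set of these indices. The corresponding $X_i$ are i.i.d. exponential variables conditioned to be below $A$, and they are independent of the other $X_i$. Their variance $v_A$ tends to one as $A\to\infty$. By (ii), we conclude that

$$\Lambda(t)\le\frac{(1+o(1))\,w}{\sqrt{2\pi(1-3/A)mv_A}}+O(1/m).$$

Since $A$ is arbitrary, (16) shows that if $w\to0$ slowly enough, then

$$\mathrm P\{y\in Z+\Delta_t\}\le(1+o(1))\,\theta^de^{t-h}\tag{17}$$

uniformly in $y$ and in $t\ge h-\sqrt m$.

*Proof of (b): many points.* Fix a large $A$ again. Let $V$ be uniform on $[0,2A/d]^d$ and independent of $Z$. We hide the simplex at $Z+V$.

For large $d$, this vector lies in $\Delta_{\ell+3Ah/m}$. Starting the whole construction from $\ell-3Ah/m$ instead of $\ell$ brings it back into $\Delta_\ell$, and changes $\theta^d$ by a factor $1+o(1)$. We may thus ignore the enlargement.

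Take points $y^1,\ldots,y^j$ with $j\le x\theta^{-d}$, and define the events

$$F_i=\{V\le y^i-Z,\ \ |y^i-Z|\le h+A+1/A\}.$$

We have $|V|\to A$ in probability. If $|V|\le A+1/A$, then $y^i\in Z+V+\Delta_h$ implies $F_i$.

Given $Z$, the complements of the $F_i$ are increasing in $V$. Put $\rho_i=\mathrm P\{F_i\mid Z\}$. By (iii),

$$\mathrm P\{\text{no }F_i\mid Z\}\ge\prod_i(1-\rho_i)\ge e^{-\sum\rho_i}-\sum_i\rho_i^2.\tag{18}$$

The event $F_i$ says that $y^i-V\in Z+\Delta_{h+A+1/A-|V|}$. By (17) and bounded convergence,

$$\mathrm E\rho_i\le(e^{1/A}+o(1))\,\theta^d.$$

The square $\rho_i^2$ is the conditional probability of the same event with $V$ replaced by the componentwise maximum of two independent copies of $V$. The coordinate sum of that maximum tends to $4A/3$ in probability. Hence

$$\mathrm E\rho_i^2\le(e^{1/A-A/3}+o(1))\,\theta^d.$$

Take expectations in (18) and use Jensen's inequality. Uniformly over the points, all of them miss $Z+V+\Delta_h$ with probability at least

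$$\exp(-xe^{1/A})-xe^{1/A-A/3}-o(1).$$

Letting $A\to\infty$ slowly enough proves (b). $\square$

## REFERENCES

ACHDOU, J., LAM, J. C., CARPENTIER, A., AND BLANCHARD, G. 2019. A minimax near-optimal algorithm for adaptive rejection sampling. In *Algorithmic Learning Theory*. arXiv:1810.09390.

BROCKWELL, A. E. AND KADANE, J. B. 2005. Identification of regeneration times in MCMC simulation, with application to adaptive schemes. *J. Comput. Graph. Stat. 14,* 436–458.

CHEN, Y. AND PERES, Y. 2026. Mixing time under monotone censoring. arXiv:2609.16515.

CHEWI, S., GERBER, P., LU, C., LE GOUIC, T., AND RIGOLLET, P. 2021. Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166.

DEVROYE, L. 1984. Random variate generation for unimodal and monotone densities. *Computing 32,* 43–68.

DEVROYE, L. 1997. Random variate generation for multivariate unimodal densities. *ACM Trans. Model. Comput. Simul. 7,* 447–477.

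DING, J. AND MOSSEL, E. 2014. Mixing under monotone censoring. *Electron. Commun. Probab. 19.* arXiv:1311.5945.

FEI, Y. AND FERREIRA PINTO, R., JR. 2025. On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685.

FELLER, W. 1971. *An Introduction to Probability Theory and Its Applications, Vol. II,* 2nd ed. Wiley, New York.

FILL, J. A. 1998. An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab. 8,* 131–162.

GAVER, D. P. AND LEWIS, P. A. W. 1980. First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab. 12,* 727–745.

HARRIS, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc. 56,* 13–20.

HÖRMANN, W., LEYDOLD, J., AND DERFLINGER, G. 2004. *Automatic Nonuniform Random Variate Generation.* Springer-Verlag, Berlin.

HUBER, M. 2016. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput. 25,* 577–591. arXiv:1308.1562.

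KEANE, M. S. AND O'BRIEN, G. L. 1994. A Bernoulli factory. *ACM Trans. Model. Comput. Simul. 4,* 213–219.

LEE, A., DOUCET, A., AND ŁATUSZYŃSKI, K. 2014. Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770.

ROGOZIN, B. A. 1961. An estimate for concentration functions. *Theory Probab. Appl. 6,* 94–97.

YAO, A. C. 1977. Probabilistic computations: Toward a unified measure of complexity. In *Proceedings of the 18th Annual Symposium on Foundations of Computer Science,* 222–227.
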